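\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newcommand{\carr}{\operatorname{carr}}

\begin{document}

\begin{center}
{\Large A Short Proof of the Non-emptiness of the Fuzzy Core for Locally Stable Economies with Quasi-concave Utility}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
Song, Liu and Cui (2026) state that an exchange economy with closed convex consumption sets containing the endowments, a compact feasible set and quasi-concave, possibly discontinuous, utility functions has a nonempty fuzzy core if it is locally fuzzy-coalition stable. We prove this theorem at full strength by one application of the classical KKM lemma and a finite subcover. No auxiliary game, core existence theorem, continuous selection or approximation is used. Their second theorem, on the TU-fuzzy core of locally TU-fuzzy-coalition stable economies with bounded concave utility functions, follows in the same way from linear programming duality. An example shows that quasi-concavity and concavity cannot be omitted, even with two agents.

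\medskip
\noindent{\it Keywords:} Fuzzy core, exchange economy, discontinuous utility, KKM lemma, existence

\section{Introduction}

In the fuzzy core of \citet{aubin1979}, an agent may take part in a blocking coalition at any rate between zero and one. The unequal rates play the role that unequal numbers of copies play in the replica economies of \citet{debreu1963}. For this reason the fuzzy core is used as a model of perfect competition with finitely many agents.

Its non-emptiness has been proved in several ways. \citet{florenzano1990} works through the cores of replica economies. \citet{predtetchinski2005} applies a core existence theorem for payoff-dependent balanced games; see \citet{bonnisseau2007}. \citet{allouch2008} give a fixed point proof without replicas for continuous quasi-concave utilities. \citet{marakulin2022} obtains a short direct proof from Michael's selection theorem and Brouwer's theorem, and allows non-ordered preferences. \citet{liu2022,liu2023} treats upper semi-continuous utilities on infinite-dimensional commodity spaces.

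\citet{song2026} replace semi-continuity by local fuzzy-coalition stability, a condition modelled on the security conditions for discontinuous games of \citet{reny1999} and \citet{uyanik2015}. It asks that, near an allocation outside the fuzzy core, every allocation outside the fuzzy core be blocked by a member of a fixed finite list of proposals. The member that blocks may change from point to point, and the set blocked by a single proposal is not required to be open. Their argument introduces a new kind of balanced family, builds a game with non-transferable utility (NTU), proves that a transfer rate rule is upper semi-continuous, checks balancedness with Carath\'eodory's theorem, and then invokes the theorem of \citet{bonnisseau2007}.

In this paper, those steps are replaced by one use of the lemma of \citet{kkm1929}, the KKM lemma. We show that, when consumption sets are convex and contain the endowments and utilities are quasi-concave, finitely many proposals never block all feasible allocations (Lemma \ref{lem:finite}). The KKM lemma is applied on the simplex of weights given to the proposals. The utility functions enter the covering sets only through the ranking of finitely many bundles, so these sets are closed however discontinuous the utilities are. Stability and compactness then give the main theorem of \citet{song2026} at once (Theorem \ref{thm:main}).

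Several ingredients are borrowed. The reduction to finitely many proposals is the opening step of \citet{song2026}, following \citet{uyanik2015}. Averaging proposals and mixing them with the endowment are familiar devices in the works cited above. Lemma \ref{lem:finite} is an economic form of the lemma of \citet{scarf1967} on dominating vertices, and could be deduced from it. The closest argument known to us is that of \citet{kiraly2009,kiraly2010}, who obtain kernel theorems and Scarf's lemma from a polyhedral version of Sperner's lemma. The idea of labelling a tight constraint by its lowest-ranked variable comes from this line of work. \citet{bludov2026} derives Scarf's core theorem from a covering theorem for balanced sets. None of these results is used below. Our contribution is the explicit KKM cover \eqref{eq:a}--\eqref{eq:b}, which yields the required allocation directly.

Section \ref{sec:2} fixes the model and states the KKM lemma. Section \ref{sec:3} proves the existence theorems for the fuzzy core and for its transferable utility (TU) version, and gives a counterexample to the two-agent corollaries of \citet{song2026}. Section \ref{sec:4} concludes.

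\section{Fuzzy core and the KKM lemma}\label{sec:2}

\subsection{Economies, proposals and the fuzzy core}

Let $N=\{1,\dots,n\}$ be the set of agents and $L$ a real Hausdorff topological vector space. An exchange economy $\E=\{X_i,w_i,u_i\}_{i\in N}$ gives agent $i$ a consumption set $X_i\subseteq L$, an endowment $w_i\in L$ and a utility function $u_i:X_i\to\mathbb R$. Put $X=\prod_{i\in N}X_i$ and $w=(w_i)_{i\in N}$. The assumptions are those of \citet{song2026}:
\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item\label{A1} Every $X_i$ is closed and convex and contains $w_i$.
\item\label{A2} The feasible set $F(\E)=\{x\in X:\sum_i x_i=\sum_i w_i\}$ is compact.
\end{enumerate}

For a nonempty finite set $K$, write $\Delta_K=\{\lambda\in\mathbb R^K_+:\sum_k\lambda_k=1\}$. A fuzzy coalition is a vector $\pi\in\Delta_N$, and its carrier is $\carr(\pi)=\{i:\pi_i>0\}$.

\begin{definition}\label{def:core}
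A \emph{proposal} is a pair $(\pi,z)\in\Delta_N\times X$ such that
\begin{equation}\label{eq:proposal}
\sum_{i\in N}\pi_i(z_i-w_i)=0.
\end{equation}
It \emph{blocks} $x\in X$ if $u_i(z_i)>u_i(x_i)$ for all $i\in\carr(\pi)$. The \emph{fuzzy core} $C_f(\E)$ is the set of $x\in F(\E)$ that no proposal blocks.
\end{definition}

The bundles of agents outside the carrier play no role. Rates and bundles given only for the members of a coalition $S$ are read as a proposal by setting $\pi_i=0$ and $z_i=w_i$ for $i\notin S$.

\subsection{The KKM lemma}

The only outside result needed for the main theorem is the following lemma of \citet{kkm1929}. We recall its standard derivation from Brouwer's fixed point theorem.

\begin{lemma}\label{lem:kkm}
Let $K$ be a nonempty finite set, and let $C_k$, $k\in K$, be closed subsets of $\Delta_K$. If every $\lambda\in\Delta_K$ belongs to some $C_k$ with $\lambda_k>0$, then $\bigcap_{k\in K}C_k\ne\emptyset$.
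\end{lemma}

\begin{proof}
Each $C_k$ contains the $k$-th vertex. Let $d_k(\lambda)$ be the distance from $\lambda$ to $C_k$. If the intersection is empty, then $\lambda\mapsto(d_k(\lambda)/\sum_l d_l(\lambda))_{k\in K}$ maps $\Delta_K$ continuously into itself. At a fixed point, $\lambda_k>0$ implies $\lambda\notin C_k$, contrary to the hypothesis.
\end{proof}

\section{Non-emptiness of the fuzzy core and the TU-fuzzy core}\label{sec:3}

\subsection{The fuzzy core}

The following is Definition 3.2 of \citet{song2026}, written in terms of proposals.

\begin{definition}\label{def:stable}
The economy $\E$ is \emph{locally fuzzy-coalition stable} if every $x\in F(\E)\setminus C_f(\E)$ has an open neighborhood $O(x)$ in $F(\E)$ and a list of proposals, one with carrier $S$ for each nonempty $S\subseteq N$, such that every $y\in O(x)\setminus C_f(\E)$ is blocked by some proposal in the list.
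\end{definition}

The work is done in the next lemma, which needs neither stability nor compactness.

\begin{lemma}\label{lem:finite}
Assume \ref{A1}, and let every $u_i$ be quasi-concave. For any nonempty finite family of proposals $(\pi^k,z^k)$, $k\in K$, there is an allocation in $F(\E)$ that none of them blocks.
\end{lemma}

\begin{proof}
For $\lambda\in\Delta_K$, let
\[
p_i(\lambda)=\sum_{l\in K}\lambda_l\pi_i^l,\qquad M(\lambda)=\max_{i\in N}p_i(\lambda).
\]
The numbers $p_i(\lambda)$ sum to one, so $M(\lambda)>0$. For each $k\in K$, let $C_k$ be the set of $\lambda\in\Delta_K$ for which some agent $i\in\carr(\pi^k)$ satisfies both
\begin{align}
&p_i(\lambda)=M(\lambda),\label{eq:a}\\
&\lambda_l\pi_i^l=0\quad\text{for every } l\in K \text{ with } u_i(z_i^l)<u_i(z_i^k).\label{eq:b}
\end{align}
For fixed $k$ and $i$, these are finitely many equations between continuous functions of $\lambda$. Hence $C_k$ is a finite union of closed sets, and is closed.

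Given $\lambda\in\Delta_K$, choose an agent $i$ satisfying \eqref{eq:a}. Since $p_i(\lambda)>0$, there are indices $k$ with $\lambda_k\pi_i^k>0$. Among them choose one that minimizes $u_i(z_i^k)$. Then $\lambda_k>0$, $i\in\carr(\pi^k)$ and \eqref{eq:b} holds, so $\lambda\in C_k$. Lemma \ref{lem:kkm} therefore applies.

Fix $\lambda\in\bigcap_{k\in K}C_k$, and define
\begin{equation}\label{eq:x}
x_i=\Bigl(1-\frac{p_i(\lambda)}{M(\lambda)}\Bigr)w_i+\sum_{l\in K}\frac{\lambda_l\pi_i^l}{M(\lambda)}\,z_i^l,\qquad i\in N.
\end{equation}
This is a convex combination of points of $X_i$, so $x_i\in X_i$. By \eqref{eq:proposal},
\[
\sum_{i\in N}(x_i-w_i)=\frac1{M(\lambda)}\sum_{l\in K}\lambda_l\sum_{i\in N}\pi_i^l(z_i^l-w_i)=0.
\]
Thus $x\in F(\E)$.

Finally, let $k\in K$, and take $i\in\carr(\pi^k)$ satisfying \eqref{eq:a} and \eqref{eq:b}. By \eqref{eq:a}, the first coefficient in \eqref{eq:x} is zero. By \eqref{eq:b}, every $z_i^l$ with a positive coefficient has utility at least $u_i(z_i^k)$. Quasi-concavity gives $u_i(x_i)\ge u_i(z_i^k)$, so $(\pi^k,z^k)$ does not block $x$.
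\end{proof}

We now obtain Theorem 3.1 of \citet{song2026}.

\begin{theorem}\label{thm:main}
Let $\E$ be a locally fuzzy-coalition stable economy satisfying \ref{A1} and \ref{A2}. If every $u_i$ is quasi-concave, then $C_f(\E)\ne\emptyset$.
\end{theorem}

\begin{proof}
Suppose that $C_f(\E)=\emptyset$. The neighborhoods $O(x)$ of Definition \ref{def:stable} then cover the nonempty compact set $F(\E)$, so finitely many of them cover it. Their lists together contain finitely many proposals, and every feasible allocation is blocked by one of these. This contradicts Lemma \ref{lem:finite}.
\end{proof}

The upper semi-continuous case, which is known from \citet{liu2022}, is included.

\begin{corollary}\label{cor:usc}
Under \ref{A1} and \ref{A2}, if every $u_i$ is upper semi-continuous and quasi-concave, then $C_f(\E)\ne\emptyset$.
\end{corollary}

\begin{proof}
A proposal that blocks $x$ now blocks a neighborhood of $x$. Complete it to a list by adding proposals of the form $(\pi,w)$ for the other carriers. Then Definition \ref{def:stable} is satisfied.
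\end{proof}

\subsection{The TU-fuzzy core}

The next two definitions are also due to \citet{song2026}.

\begin{definition}\label{def:tucore}
A proposal $(\pi,z)$ \emph{TU-blocks} $(x,a)\in F(\E)\times\mathbb R^n$ if $\sum_i\pi_iu_i(z_i)>\sum_i\pi_ia_i$. The \emph{TU-fuzzy core} $C_f^T(\E)$ is the set of pairs $(x,a)\in F(\E)\times\mathbb R^n$ with $\sum_ia_i=\sum_iu_i(x_i)$ that no proposal TU-blocks.
\end{definition}

Their stability condition for this core is defined only for bounded utility functions. For such functions, let
\[
\mathcal X=\Bigl\{(x,a)\in F(\E)\times\mathbb R^n:\ \sum_ia_i=\sum_iu_i(x_i),\ \ a_i\ge\inf_{X_i}u_i\ \text{ for all } i\Bigr\},
\]
and let $\mathcal X^c$ be its closure. The vectors $a$ that occur are bounded, so $\mathcal X^c$ is compact under \ref{A2}.

\begin{definition}\label{def:tustable}
An economy with bounded utility functions is \emph{locally TU-fuzzy-coalition stable} if every point of $\mathcal X^c\setminus C_f^T(\E)$ has an open neighborhood $O$ in $\mathcal X^c$ and a list of proposals, one with carrier $S$ for each nonempty $S\subseteq N$, such that every point of $O\setminus C_f^T(\E)$ is TU-blocked by some proposal in the list.
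\end{definition}

Theorem 3.2 of \citet{song2026} needs no fixed point argument. We use linear programming duality in the manner of \citet{bondareva1963} and \citet{shapley1967}, in the following form \citep[Chapter 7]{schrijver1986}. If $q\cdot b$ is bounded below on a nonempty polyhedron $\{b\in\mathbb R^n:q^k\cdot b\ge c_k,\ k\in K\}$, with $K$ finite, then there are a point $b$ of the polyhedron and numbers $\lambda_k\ge0$ such that $\sum_k\lambda_kq^k=q$ and $\sum_k\lambda_kc_k=q\cdot b$.

\begin{theorem}\label{thm:tu}
Let $\E$ satisfy \ref{A1} and \ref{A2}, and let every $u_i$ be bounded and concave. If $\E$ is locally TU-fuzzy-coalition stable, then $C_f^T(\E)\ne\emptyset$.
\end{theorem}

\begin{proof}
Suppose that $C_f^T(\E)=\emptyset$. Stability and the compactness of $\mathcal X^c$ give finitely many proposals $(\pi^k,z^k)$, $k\in K$, such that every point of $\mathcal X^c$ is TU-blocked by one of them. Add to this family the proposals $(e^i,w)$, $i\in N$, where $e^i$ is the $i$-th unit vector. Put $c_k=\sum_i\pi_i^ku_i(z_i^k)$.

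The system $\pi^k\cdot b\ge c_k$, $k\in K$, is solved by every large constant vector, and it includes the inequalities $b_i\ge u_i(w_i)$. So $\sum_ib_i$ is bounded below on its solution set. By duality, there are a solution $b$ and numbers $\lambda_k\ge0$ with
\[
\sum_k\lambda_k\pi_i^k=1\quad(i\in N),\qquad \sum_k\lambda_kc_k=\sum_ib_i.
\]
Let $x_i=\sum_k\lambda_k\pi_i^kz_i^k\in X_i$. Then $\sum_i(x_i-w_i)=\sum_k\lambda_k\sum_i\pi_i^k(z_i^k-w_i)=0$, so $x\in F(\E)$. Concavity gives
\[
\sum_iu_i(x_i)\ge\sum_i\sum_k\lambda_k\pi_i^ku_i(z_i^k)=\sum_k\lambda_kc_k=\sum_ib_i.
\]
Choose $a\ge b$ with $\sum_ia_i=\sum_iu_i(x_i)$. Since $a_i\ge u_i(w_i)$, we have $(x,a)\in\mathcal X$. But $\pi^k\cdot a\ge c_k$ for every $k$, so no proposal in the family TU-blocks $(x,a)$, a contradiction.
\end{proof}

Corollaries 3.2 and 3.3 of \citet{song2026} assert that quasi-concavity and concavity, respectively, are unnecessary when $n=2$. The following example refutes both assertions.

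\begin{example}\label{ex}
Let $L=\mathbb R$, $X_1=X_2=[-1,2]$, $w_1=w_2=0$ and $u_1(t)=u_2(t)=2t^2-t$. Then $F(\E)=\{(t,-t):|t|\le1\}$, and \ref{A1} and \ref{A2} hold. Consider the proposals
\[
P=\bigl((\tfrac23,\tfrac13),(-1,2)\bigr),\qquad P'=\bigl((\tfrac13,\tfrac23),(2,-1)\bigr),
\]
whose utility vectors are $(3,6)$ and $(6,3)$. For $0\le t\le1$ we have $u_1(t)\le1$ and $u_2(-t)\le3$, so $P$ blocks $(t,-t)$. By symmetry, $P'$ blocks $(t,-t)$ for $-1\le t\le0$. Hence $C_f(\E)=\emptyset$.

A pair $(x,a)$ that is TU-blocked by neither $P$ nor $P'$ satisfies $2a_1+a_2\ge12$ and $a_1+2a_2\ge12$, and so $a_1+a_2\ge8$. However, $u_1(t)+u_2(-t)=4t^2\le4$ on $F(\E)$. Hence $C_f^T(\E)=\emptyset$, and every point of $\mathcal X^c$ is TU-blocked by $P$ or $P'$.

The utilities are continuous and bounded, so both kinds of blocking persist on a neighborhood. Completing the lists as in Corollary \ref{cor:usc} shows that both stability conditions hold.
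\end{example}

\begin{remark}
The example points to a case that the proofs in \citet{song2026} leave open. Their last step uses that the utility vector of a proposal with carrier $S$ lies in the payoff set $V(S)$ of the auxiliary game. But $V(N)$ is generated by feasible allocations, whereas a proposal with carrier $N$ and unequal rates, such as $P$, need not give a feasible allocation. The proofs above treat all carriers alike, so the two main theorems of that paper hold as stated.
\end{remark}

\section{Concluding remarks}\label{sec:4}

The proof of Theorem \ref{thm:main} keeps the roles of the hypotheses apart. Convexity and quasi-concavity show, through the KKM lemma, that finitely many proposals cannot block every feasible allocation. Stability and compactness show that finitely many proposals would do so if the fuzzy core were empty. Theorem \ref{thm:tu} has the same two parts, with concavity and duality in the first.

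The proof of Theorem \ref{thm:main} never uses that the consumption sets are closed, and the topology of $L$ enters only in the choice of a finite subcover. In both theorems, the list attached to a neighborhood may be any finite set of proposals. On the other hand, the choice of a least preferred proposal in Lemma \ref{lem:finite} relies on ordered preferences, and we make no claim about the non-ordered preferences allowed by \citet{florenzano1990} and \citet{marakulin2022}.

\end{document}
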